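# Determining the minimal tree depth of centered tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Forests stack tree-based estimators, each layer receiving the predictions of the previous one. On a chessboard with $2^{k^\star}$ cells, Arnould, Boyer and Scornet proved that two centered trees in cascade reach a risk of order $1/n$ when the first one has depth at least $k^\star$. On the balanced chessboard, a shallower first tree leaves the whole bias in place. We determine how far this requirement can be lowered when more trees are allowed. For the balanced chessboard in high dimension and $2^{k^\star}\le n\le 2^{2^{k^\star}}$, the minimal tree depth is $\log_2\log n+O(\log\log\log n)$. The upper bound uses two trees per layer, and the lower bound holds for networks of any size. The construction works by overfitting: every network of such shallow trees fails with infinite data, and needs exponentially many observations if each tree has its own sample. For unknown chessboards, we show that networks with data-independent cuts, trees of depth $O(\log n)$ and $O(\log n)$ extra noise coordinates can reproduce any estimator.

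## 1 Introduction

Once the cells of a random forest [5] are drawn, training amounts to averaging the labels in each cell. The Deep Forest (DF) algorithm [15] arranges such estimators in layers and hands the predictions of each layer to the next one as new features. Every layer is fitted to the final label and no information travels backward. It is therefore hard to see how a layer could build a feature that becomes useful only much later.

Arnould, Boyer and Scornet [3] made this difficulty precise for two centered trees in cascade, on a chessboard with $2^{k^\star}$ cells. If the first tree has depth $k\ge k^\star$, the cascade has risk $O(1/n)$ for large $n$, whereas a single tree has risk of order $2^k/n$. If $k<k^\star$ and the chessboard is balanced, the cascade does no better than a constant. The gain thus requires a first tree that already resolves every cell, and more observations than cells. This paper asks how much of that requirement survives in networks with more trees.

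**Related Works.** Later analyses of DF give margin bounds [11] and a faster convergence in the number of trees for two layers [9]. The closest result is due to Lyu, Wu, Zheng and Ye [10]. They show that a cascade of small trees can represent the balanced chessboard (the parity function) by processing one coordinate at a time, while trees and forests need exponential size. Their leaf values are set by hand. We also process one coordinate at a time, but our leaf values are averages of labels, and the partial parities to be transmitted are independent of these labels. Such a lack of correlation is known to defeat greedy trees and forests [14], and it is excluded by assumption in the analysis of deep networks in [12].

For differentiable models, Abbe and Sandon [2] and Abbe et al. [1] prove that gradient descent on a suitable network can emulate any learning algorithm, whereas low-precision population gradients cannot. Our last result is an analogue for tree networks, and it borrows from [1] the plan of extracting individual observations from averages. We also use two classical ideas: the conditional swap gate [7], and the fact that fitting many noise variables creates a strong in-sample correlation [8, 4].

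**Contributions.** We keep the cuts, the leaf averages and the threshold $1/2$ of [3], and only allow more trees.

1. We build a network with two trees per layer that attains the risk $2p(1-p)/n+O(n^{-2})$ on the balanced chessboard. When $k^\star$ equals the dimension $d$, its first-layer trees have depth $\log_2\log(nd)+O(1)$, all other trees have depth at most $3$, and a sample size of order $\log d$ suffices.
2. We prove a lower bound for all networks, which identifies the minimal depth up to a lower-order term.
3. We show that this improvement disappears when the trees are fitted on independent samples.
4. We show that a network chosen before seeing the data can match any estimator, simultaneously on all chessboards with $k^\star=d$ and noisy labels, given a few additional noise coordinates.

**Agenda.** Section 2 describes the networks and the data. Section 3 states the results. The proofs are gathered in the Supplementary Materials.

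## 2 Centered tree networks

### 2.1 The network architecture

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, with $X$ uniform on $[0,1)^d$ and $Y\in\{0,1\}$. Let $r(x)=\mathbb E[Y\mid X=x]$. The risk of an estimator is $R(\hat r)=\mathbb E[(\hat r(X)-r(X))^2]$, where the expectation covers both $X$ and the sample.

**Definition 1 (Centered tree network).** A network is a sequence of layers, each one a finite list of binary trees. The last layer contains a single tree. Every internal node performs one of two cuts, chosen independently of the data.

- **(Raw cut)** It halves, along one coordinate, the box defined by the raw cuts above it.
- **(Feature cut)** It tests whether the output of a given tree of the previous layer is at least $1/2$.

The output of a tree at $x$ is the mean of the labels $Y_i$ in the leaf of $x$, or $0$ if this leaf contains no observation. The estimator $\hat r$ is the output of the last tree. The *size* of the network is its number of trees, and its *tree depth* is the largest depth of one of them.

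The shallow network of [3, Definition 1] is such a network, with two layers of one tree each.

**Notations.** The *feature* of a tree is the function equal to $+1$ where its output is at least $1/2$, and to $-1$ elsewhere. We set $\sigma=2Y-1$, $\sigma_i=2Y_i-1$, and
$$S(f)=\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad S(A)=S(\mathbb 1_A).$$
The feature equals $+1$ on a leaf $A$ exactly when $A$ contains an observation and $S(A)\ge0$. We write $|A|$ for the volume of $A$. A *dyadic box* is a box produced by raw cuts.

### 2.2 Problem setting

**Data generation.** Let $q\ge1$ be an integer, $k^\star=qd$, $p\in(1/2,1]$ and $\delta=p-1/2$. The *balanced chessboard* of [3] is defined by
$$r=\tfrac12+\delta\chi,\qquad \chi=\beta_1\cdots\beta_d,\qquad \beta_j(x)=(-1)^{\lfloor 2^qx_j\rfloor}.$$
It has $2^q$ cells along each axis, and adjacent cells have opposite colors. We work with this distribution until Section 3.3.

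**Why should shallow trees fail?** A box obtained with fewer than $k^\star$ cuts is exactly half black. In the *infinite sample regime*, where leaf means are replaced by conditional expectations, this obstruction passes through any number of layers. The next lemma extends the argument of [3, Lemma 2].

**Lemma 1.** *In the infinite sample regime, every network of tree depth $k<k^\star$ outputs the constant $1/2$ and has risk $\delta^2$.*

## 3 Main results

### 3.1 The minimal tree depth

With a finite sample, the situation is very different.

**Proposition 2 (Risk of a network with two trees per layer).** *Let $d\ge3$ and $k\ge2q+1$. There is a network, depending only on $(d,q,k)$, with $2d+1$ layers of at most two trees, such that*

1. *the first-layer trees have depth $k$, and all other trees have depth at most $2q+1$;*
2. *for all $n\ge2^{k+4q+10}\delta^{-2}$,*
$$R(\hat r)\le\frac{2p(1-p)}n+\frac4{n^2}+7d\,4^q\exp\!\big(-2^{k-2q-9}\big).$$

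The leading term is the one obtained in [3, Proposition 4] for $k\ge k^\star$. The last term is doubly exponentially small in the depth, and it is at most $n^{-2}$ for
$$k=2q+9+\big\lceil\log_2\log(7d4^qn^2)\big\rceil.\tag{1}$$
For fixed $p$ and $q$, this choice is admissible as soon as $n\ge C\log d$, with $C$ depending only on $p$ and $q$.

The infinite sample regime is therefore not the limit of the finite sample one. Take $q=1$ and $k=\lceil\log_2d\rceil+11$, with $d$ large. This fixed network satisfies $\limsup_{n\to\infty}R(\hat r)\le28d\,e^{-d}$, while its infinite sample version has risk $\delta^2$.

The mechanism is as follows. The two first-layer trees fit pure noise along $x_1$. Their features are useless for prediction, but they look predictive on the sample, so later trees copy them faithfully. The next layers exchange the two features wherever $\beta_j=-1$. This records a partial parity on the set $K$ where the features differ, and the color is then recovered on $K$. The true signal on $K$ keeps the copies faithful during a second series of exchanges, which recovers the color everywhere else.

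No architecture can do much better.

**Proposition 3 (Risk of any network when $k<k^\star$).** *Let $1\le k<k^\star$. For every $n$ and every network of tree depth at most $k$, whatever its size,*
$$R(\hat r)\ge\frac{\delta^2}4\exp\!\big(-2^{k+1}k\log(4d)\big).$$
*If moreover $k<q$, then $R(\hat r)\ge\delta^2$.*

**Corollary 4 (Minimal tree depth).** *Fix $p$ and $q$. Let $k_{\min}$ be the smallest tree depth of a network with risk at most $1/n$. As $d\to\infty$, uniformly over $2^{k^\star}\le n\le2^{2^{k^\star}}$,*
$$\log_2\log n-2\log_2\log\log n-O(1)\;\le\;k_{\min}\;\le\;\log_2\log n+O(1).$$

For instance, when $n=4^{k^\star}$, the depth $k^\star$ used in [3] can be lowered to $(1+o(1))\log_2k^\star$, and no further. The condition $k\ge k^\star$ does become necessary for doubly exponential sample sizes: by Proposition 3, this happens once $n>4\delta^{-2}(4d)^{k^\star2^{k^\star}}$.

### 3.2 The role of data reuse

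Fitting all trees on the same observations is usually regarded as a defect of stacking. Consider the variant in which each tree has its own independent sample of size $n$. For symmetry, let an independent fair coin decide the feature on tied or empty leaves. The proof of Proposition 2 is unaffected by this tie rule.

**Proposition 5 (Risk with independent samples).** *In this variant, every network of size $M$ and tree depth $k$ satisfies*
$$R(\hat r)\ge\delta^2\big(1-Mn\,2^{(k-k^\star)/2}\big).$$

Merely halving the bias then takes at least $2^{(k^\star-k)/2-1}$ observations in total. For fixed $p$ and $q$, sharing one sample between shallow trees thus reduces the number of observations from exponential to logarithmic in $d$.

### 3.3 Unknown chessboards

The network of Proposition 2 is tailored to one coloring, whereas that of [3] adapts to all of them. We now show that adaptation is compatible with trees of logarithmic depth.

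Take $q=1$ and write $B=(\beta_1,\dots,\beta_d)$. We append $d'$ uninformative coordinates, which the user may simulate. Let $\mathcal P_\kappa$ be the set of distributions for which $X$ is uniform on $[0,1)^{d+d'}$ and $r$ is a function of $B$ with values in $[\kappa,1-\kappa]$. It contains all generalized chessboards of [3] with $k^\star=d$ and $p\le1-\kappa$.

An *estimator of complexity $s$* is a Boolean circuit $\mathcal A$ with $s$ gates. It reads $n_0$ observations of $(B,Y)$ and a query $B(x)$, and returns a number in $[0,1]$ written in binary. Its risk with $n_0$ observations is denoted by $R(\mathcal A)$.

**Proposition 6 (Tree networks reproduce any estimator).** *For every $\kappa\in(0,1/2)$, there is a constant $C$ with the following property. Let $n\ge C\log(2d)$, $d'\ge C\log n$ and $n_0\le n/C$. For every estimator $\mathcal A$ of complexity $s$, there is a network of tree depth at most $C\log n$ and size polynomial in $(n,d,s)$ such that, for all distributions in $\mathcal P_\kappa$,*
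$$\sqrt{R(\hat r)}\le\sqrt{R(\mathcal A)}+\frac C{\sqrt n}.$$

After rounding, every function of the observed signs and labels is computed by some circuit. Over any subfamily of $\mathcal P_\kappa$, some network therefore has worst-case risk at most twice the minimax risk for $\lfloor n/C\rfloor$ observations, plus $O(1/n)$. Polynomial-time estimators give networks of polynomial size.

As an example, fix $p<1$ and consider the colorings $\prod_{j\in I}\beta_j$, where $I\neq\emptyset$ is unknown. By inequality (2) below, maximizing the empirical correlation finds $I$ except with probability $2^de^{-n_0\delta^2/2}$. One network of tree depth $O(\log n)$ thus has risk $O(1/n)$ on all these boards once $n$ exceeds a constant times $d$. This particular network is exponentially large, because the search is exhaustive.

## 4 Conclusion

The analysis of [3] shows that a tree network needs a sufficiently rich encoding layer. On the balanced chessboard, we have measured how rich: about $\log n$ leaves are enough, and these leaves need not carry any information about the regression function. On unknown chessboards, data-independent cuts and leaf averages cost only constant factors and an $O(1/n)$ term compared with arbitrary estimators.

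Our networks are designed by hand, and we do not claim that CART splitting would find them. Two questions remain open. We do not know whether one tree per layer can replace two in Proposition 2. When $n$ is only polynomial in $d$, our bounds leave the minimal depth between a constant and $\log_2\log d+O(1)$.

# Supplementary Materials

## S1 Technical results

We use the bounded differences inequality [13]. If $f$ is a function of $n$ independent variables, and changing one of them changes $f$ by at most $c$, then
$$\mathbb P(f\le\mathbb Ef-t)\le\exp\!\big(-2t^2/(nc^2)\big),\qquad t>0.\tag{2}$$

The balanced chessboard has two elementary properties.

**(P1)** The sign $\sigma$ is uniform and independent of any $d-1$ coordinates of $X$ taken together. For a fixed set $A$, we have $\mathbb ES(A)=2\delta\int_A\chi$.

**(P2)** Every dyadic box $Q$ satisfies $|\int_Q\chi|\le2^{-k^\star}$. The integral vanishes if $Q$ results from fewer than $k^\star$ cuts.

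For (P2), observe that the integral vanishes if some side of $Q$ is longer than $2^{-q}$, and that otherwise $|Q|\le2^{-k^\star}$.

## S2 Proof of Lemma 1

Suppose that all features of the previous layer are constant, which holds vacuously for the first layer. Every nonempty leaf of the current layer is then a dyadic box with at most $k$ cuts. By (P2), its output is $1/2$, so the new features are constant too. By induction, $\hat r\equiv1/2$, and $R(\hat r)=\delta^2$. ∎

## S3 Proof of Proposition 2

### S3.1 The network

A *$j$-strip* is a set $\{x_j\in I\}$, where $I$ is a dyadic interval of length $2^{-q}$. The sign $\beta_j$ is constant on each $j$-strip. Let $h(x)=+1$ if $x_1\ge1/2$, and $h(x)=-1$ otherwise.

Given features $(P^+,P^-)$, the *swap layer along $j$* consists of two trees indexed by $\tau=\pm$. Tree $\tau$ cuts the cube into $j$-strips and, in a strip where $\beta_j=b$, cuts on $P^{\tau b}$. The network has five parts.

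1. **Encoding layer.** Tree $\tau$ cuts $x_1$ at $1/2$. It keeps $\{h=-\tau\}$ as a leaf, and cuts $\{h=\tau\}$ along $x_1$ into *slices* of width $2^{-k}$. Its feature is denoted by $F^\tau$.
2. **First pass.** Swap layers along $j=3,\dots,d$.
3. **Middle layer.** Tree $\varepsilon=\pm$ cuts the cube into the $4^q$ intersections of a $1$-strip and a $2$-strip. On each such box, $h\beta_1\beta_2$ is constant, and the tree cuts on the previous feature of index $-\varepsilon h\beta_1\beta_2$.
4. **Second pass.** Swap layers along $j=1,\dots,d$. In the last one, only tree $+$ is kept.
5. **Output layer.** One cut on the last feature.

There are $2d+1$ layers, and the depths are as announced. We show that, with high probability, the second pass ends with the feature $\chi$. Set
$$\theta=\tfrac18\sqrt{2^k/n},\qquad \lambda=n2^{-k}\ge4,\qquad u=\exp(-2^{k-2q-9}).$$

### S3.2 The encoding layer

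On the half $\{h=s\}$, the feature $F^{-s}$ is a constant $c_s$. Put $z(x)=F^{h(x)}(x)$, which is the sign fitted on the slice of $x$. Let
$$K=\{F^+\ne F^-\}=\{z\ne c_h\}.$$
This set is a union of slices. Consider the events

- $E_1$: $S(F^+)\ge\theta$, $S(F^-)\ge\theta$ and $|S(1)|\le\theta/2$;
- $E_2$: $K$ occupies at least a fraction $1/16$ of every $1$-strip.

**The event $E_1$.** We have $S(F^\tau)=\sum_A|S(A)|$, where the sum runs over the leaves of tree $\tau$. For a slice $A$, the variable $W=nS(A)$ is a sum of independent centered terms, by (P1). It satisfies $\mathbb EW^2=\lambda$ and $\mathbb EW^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives
$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge\sqrt\lambda/2.$$
Summing over $2^{k-1}$ slices yields $\mathbb ES(F^\tau)\ge2\theta$. Changing one observation changes $S(F^\tau)$ and $S(1)$ by at most $2/n$. By (2),
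$$\mathbb P(E_1^c)\le2e^{-2^k/128}+2e^{-2^k/512}\le4u.$$

**The event $E_2$.** A $1$-strip contains $\nu=2^{k-q}$ slices. The probability that at least half of them contain no observation is at most $2^\nu e^{-\lambda\nu/2}\le e^{-\nu}$.

Otherwise, condition on the first coordinates of the sample and select $\nu/2$ occupied slices. By (P1), the values of $z$ on these slices are independent, and each takes either sign with probability at least $1/4$. By (2), a given sign appears fewer than $\nu/16$ times with probability at most $e^{-\nu/64}$. If both signs appear at least $\nu/16$ times, then $K$ occupies at least $1/16$ of the strip, whatever the value of $c_h$. Hence
$$\mathbb P(E_2^c)\le3\cdot2^qe^{-\nu/64}\le3\cdot2^qu.$$

### S3.3 The first pass

Let $w_2=1$ and $w_j=\beta_3\cdots\beta_j$ for $j\ge3$. Define
$$G_j^\tau(x)=F^{\tau w_j(x)}(x),\qquad\text{so that}\qquad G_2^\tau=F^\tau,\quad G_j^\tau=G_{j-1}^{\tau\beta_j}.$$
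If the swap layer along $j$ receives $G_{j-1}^\pm$, the leaves of its tree $\tau$ are the sets
$$A=I\cap\{G_j^\tau=y\},\qquad I\text{ a }j\text{-strip},\quad y=\pm1.\tag{3}$$
By induction, the first pass produces $G_d^\pm$ provided that $yS(A)>0$ for all sets (3).

Condition on the $\sigma$-field $\mathcal G$ generated by the labels and the first coordinates of the sample. It determines $F^\pm$ and $E_1$. By (P1), coordinates $3,\dots,d$ of the observations remain independent and uniform. With $a=\mathbb P(\tau w_j(X)=1\mid X\in I)$, we get
$$\mathbb P(X_i\in A\mid\mathcal G)=2^{-q-1}\Big(1+y\big(aF^+(X_i)+(1-a)F^-(X_i)\big)\Big).$$
On $E_1$, it follows that
$$\mathbb E[yS(A)\mid\mathcal G]=2^{-q-1}\big(yS(1)+aS(F^+)+(1-a)S(F^-)\big)\ge2^{-q-2}\theta.$$
Applying (2) conditionally, with $c=1/n$, gives on $E_1$
$$\mathbb P(yS(A)\le0\mid\mathcal G)\le\exp(-2n\,2^{-2q-4}\theta^2)=u.$$
There are at most $4d2^q$ sets (3). The probability that $E_1$ holds and the first pass fails is thus at most $4d2^qu$.

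### S3.4 The middle layer and the second pass

Assume that $E_2$ holds and that the first pass has succeeded. For $0\le j\le d$, define
$$H_j^\varepsilon=\chi\,\mathbb 1_K+\varepsilon\beta_1\cdots\beta_j\,\mathbb 1_{K^c}.$$
Then $H_j^\varepsilon=H_{j-1}^{\varepsilon\beta_j}$ and $H_d^+=\chi$. We want the middle layer to produce $H_0^\pm$, and the swap layer along $j$ to produce $H_j^\pm$ (only $H_d^+$ when $j=d$). We first check that, when a layer receives the intended features, its intended feature takes a constant value $y$ on each leaf $A$, with
$$y\int_A\chi\ge2^{-2q-5}.\tag{4}$$

**Middle layer.** In one of its boxes $Q$, tree $\varepsilon$ cuts on $G_d^\tau$, where $\tau w_d=-\varepsilon h\chi$. This feature equals $c_h$ where $\chi=\varepsilon$, and $z$ where $\chi=-\varepsilon$. The two leaves are therefore
$$A=Q\cap K\cap\{\chi=-\varepsilon\}\qquad\text{and}\qquad Q\setminus A.$$
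The function $H_0^\varepsilon$ equals $-\varepsilon$ on the first and $\varepsilon$ on the second. Since $Q\cap K$ does not depend on $x_3$, we have $|A|=|Q\cap K|/2\ge2^{-2q-5}$. Finally, $\int_A\chi=-\varepsilon|A|$ and $\int_Q\chi=0$. This gives (4) for both leaves.

**Second pass.** A leaf has the form $A=I\cap\{H_j^\varepsilon=y\}$, where $I$ is a $j$-strip. The set $I\cap K$ depends on at most two coordinates, so
$$y\int_{A\cap K}\chi=\tfrac12|I\cap K|\ge2^{-q-5}.$$
If $j<d$, the set $A\setminus K$ does not depend on $x_d$, and $\chi$ integrates to zero on it. If $j=d$ and $\varepsilon=+$, then $\chi=y$ on all of $A$. In both cases, (4) holds.

**From integrals to empirical signs.** All these leaves, and their intended signs, depend on the sample only through $K$. Fix one of the at most $2^{2^k}$ deterministic values of $K$ compatible with $E_2$. By (P1) and (4), each corresponding leaf satisfies $\mathbb E[yS(A)]\ge\delta2^{-2q-4}$. By (2) and the assumption on $n$,
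$$\mathbb P(yS(A)\le0)\le\exp(-n\delta^22^{-4q-9})\le\exp(-2^{k+1}).$$
There are at most $4\cdot4^q+4d2^q$ leaves for each value of $K$, and $2^{2^k}\exp(-2^{k+1})\le u$. Hence all signs are correct, simultaneously for all these values of $K$, except with probability $(4\cdot4^q+4d2^q)u$.

### S3.5 The risk

Adding the failure probabilities, the second pass ends with the feature $\chi$ except with probability
$$\big(4+3\cdot2^q+8d2^q+4\cdot4^q\big)u\le7d4^qu.$$
When it does, $\hat r$ coincides with the estimator $\tilde r$ that averages the labels over each color. The loss is at most $1$, so $R(\hat r)\le R(\tilde r)+7d4^qu$.

Let $N$ be the number of observations with the same color as $X$. It is binomial with parameters $(n,1/2)$, and
$$R(\tilde r)\le p(1-p)\,\mathbb E[\mathbb 1_{N>0}/N]+2^{-n}.$$
For $N\ge1$, we have $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. The expectations of these two terms are at most $2/n$ and $12/n^2$. Therefore $R(\tilde r)\le2p(1-p)/n+4/n^2$. ∎

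## S4 Proofs of Proposition 3 and Corollary 4

### S4.1 Proof of Proposition 3

Let $\mathcal Q$ be the family of dyadic boxes obtained with exactly $k$ cuts. It has at most $(2d)^k$ elements. Let $E$ be the event that every $Q\in\mathcal Q$ contains no observation or has $S(Q)<0$. A box with fewer cuts is a disjoint union of elements of $\mathcal Q$, so it has the same property on $E$.

On $E$, induction over the layers shows that every nonempty leaf is a dyadic box with at most $k$ cuts, and that every feature is identically $-1$. By (P2), $\hat r$ is then constant on the parts of a partition whose parts are all half black. Its squared error is at least $\delta^2$, so
$$R(\hat r)\ge\delta^2\,\mathbb P(E).$$

Set $\Lambda=2^{k+1}k\log(4d)$. If $n\le\Lambda$, the event that all labels vanish gives $\mathbb P(E)\ge2^{-n}\ge e^{-\Lambda}$.

Otherwise, let $t=\sqrt{\Lambda/n}<1$, and let $\tilde{\mathbb P}$ have density $\prod_i(1-t\sigma_i)$ with respect to the law of the sample. Under $\tilde{\mathbb P}$ the observations are independent. By (P2), for $Q\in\mathcal Q$, the variable $\sigma_i\mathbb 1_Q(X_i)$ equals $\pm1$ with probability $2^{-k}(1\mp t)/2$. Markov's inequality applied to $\big(\frac{1+t}{1-t}\big)^{nS(Q)/2}$ gives
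$$\tilde{\mathbb P}(S(Q)\ge0)\le\Big(1-2^{-k}\big(1-\sqrt{1-t^2}\big)\Big)^n\le e^{-\Lambda2^{-k-1}}=(4d)^{-k}.$$
A union bound yields $\tilde{\mathbb P}(E)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\tilde{\mathbb P}(E)^2\le\mathbb P(E)(1+t^2)^n\le\mathbb P(E)\,e^\Lambda.$$
This proves the first claim.

If $k<q$, induction over the layers shows that every output is constant on each dyadic cube of side $2^{-k}$. These cubes are half black, so $R(\hat r)\ge\delta^2$. ∎

### S4.2 Proof of Corollary 4

Since $d\le\log_2n$, the depth (1) equals $\log_2\log n+O(1)$. It satisfies the assumptions of Proposition 2 for large $d$, and the risk is then at most $1/(2n)+5/n^2\le1/n$.

For the lower bound, write $k=k_{\min}$. A network of tree depth $0$ has risk at least $\delta^2$, so $k\ge1$ for large $d$. If $k\ge k^\star$, then $k\ge\log_2\log n$. Otherwise, Proposition 3 gives
$$2^{k+1}k\log(4d)\ge\log(n\delta^2/4).$$
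Both $k$ and $\log(4d)$ are $O(\log\log n)$, and taking logarithms concludes the proof. ∎

## S5 Proof of Proposition 5

Number the trees $1,\dots,M$, layer by layer, and let $F_t$ be the feature of tree $t$. Set
$$D_t=\sum_{A\text{ leaf of }t}\Big|\int_A\chi\Big|\le1,\qquad\gamma=2^{(k-k^\star)/2}.$$
A function that is constant on the leaves of the last tree has squared error at least
$$\delta^2\Big(1-\sum_{A:\,|A|>0}\frac{(\int_A\chi)^2}{|A|}\Big)\ge\delta^2(1-D_M).$$
It therefore suffices to prove that $\mathbb ED_M\le Mn\gamma$.

**Pure noise labels.** Let $\mathbb P_0$ denote the law of the network when all labels are replaced by independent fair coins. Given the earlier features, the values of $F_t$ on the leaves of tree $t$ are then independent uniform signs. As in the study of random Boolean networks [6], we follow two inputs through the network. Write $x\sim_tx'$ if they share a leaf of tree $t$.

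Fix $x$, and draw independent uniform signs $a_t,\xi_t$ for $t\le M$. Consider the path of $x$ in tree $t$ when the earlier features take the values $a_s$. Define $Q_t$ recursively as the intersection of

- the box given by the raw cuts on this path, and
- all $Q_s$ such that feature $s$ is tested on this path and $\xi_s=-1$.

Each $Q_t$ is a dyadic box containing $x$.

For any fixed $x'$, the sequence $(F_t(x),F_t(x'))_t$ can be generated under $\mathbb P_0$ as follows. Set $F_t(x)=a_t$. Set $F_t(x')=a_t$ if $x\sim_tx'$, and $F_t(x')=a_t\xi_t$ otherwise. By induction, $x\sim_tx'$ if and only if $x'\in Q_t$. The law of $Q_t$ does not depend on $x'$, so (P2) gives
$$\mathbb E_0\sum_{A\text{ leaf of }t}\Big(\int_A\chi\Big)^2=\iint\chi(x)\chi(x')\,\mathbb P_0(x\sim_tx')\,dx'\,dx=\int\chi(x)\,\mathbb E\Big[\int_{Q_t}\chi\Big]dx\le2^{-k^\star}.$$
A tree has at most $2^k$ leaves, so $\mathbb E_0D_t\le\gamma$ by the Cauchy–Schwarz inequality.

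**True labels.** Given the leaves of tree $t$, the laws of the pair (leaf, label) under the two models are at total variation distance $\delta D_t\le D_t$. Couple the two networks tree by tree, with the same tie-breaking coins. The first disagreement of features occurs at tree $t$ with probability at most $n\,\mathbb E_0D_t\le n\gamma$. Hence
$$\mathbb ED_M\le\mathbb E_0D_M+(M-1)n\gamma\le Mn\gamma.\qquad∎$$

## S6 Proof of Proposition 6

All constants depend only on $\kappa$, and we may assume $n$ larger than any such constant. We call *points* the $n$ observations and the test point $X$. Only the values of the features at these points affect $\hat r(X)$. An observation is *positive* or *negative* according to $\sigma_i$.

If a leaf is a union of leaves of an earlier tree that all carry the sign $y$, then it also carries the sign $y$. In particular, a single cut on a feature reproduces that feature. We may thus let each tree use all earlier features, at the cost of squaring the size.

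### S6.1 The first layer

The noise coordinates have three roles.

- One coordinate $V$ divides the space into $\ell$ equal *slabs*, where $\ell\ge2$ is a constant power of two. The *halves* are $\{V<1/2\}$ and $\{V\ge1/2\}$.
- The signs $\beta_j$ of $m=\lceil3\log_2(n+1)\rceil$ further coordinates form the *address* of a point.
- Coordinates $U_0,\dots,U_T$ are cut into $N$ equal intervals, where $N$ is the power of two in $[n,2n)$.

One first-layer tree cuts into halves and then along $U_0$. Let $Z$ be its feature. For each slab $\Sigma$ and each $1\le t\le T$, another tree cuts into slabs. It then cuts $\Sigma$ along $U_t$, and the other slabs along all address signs. Let $F_t^\Sigma$ be its feature.

We claim that $c_0>0$, $\ell>4/c_0$ and $T=O(\log n)$ can be chosen so that the following hold with probability $1-O(1/n)$.

- **(a)** The points have distinct addresses.
- **(b)** For all signs $b,y$, each half contains at least $c_0n$ observations with $(Z,\sigma)=(b,y)$. For each sign $\beta_j$ in $B$ or in the address, at least $c_0n$ observations have $(\beta_j,\sigma)=(b,y)$.
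- **(c)** Each slab contains at most $2n/\ell$ observations, and at least $\kappa n/(2\ell)$ of each label.
- **(d)** For every point $x$, with slab $\Sigma$, both signs occur among $F_1^\Sigma(x),\dots,F_T^\Sigma(x)$.

Property (a) follows from a union bound over pairs of points.

For (b), count the leaves of $Z$ in a given half that contain exactly three observations, with signs $y,b,b$. Each such leaf provides an observation with $(Z,\sigma)=(b,y)$. The expected count is at least
$$N\binom n3\Big(\frac\kappa{2N}\Big)^3\Big(1-\frac1{2N}\Big)^n\ge c\kappa^3n$$
for an absolute $c>0$, and one observation changes the count by at most $2$. Moreover, $\mathbb P(\beta_j=b,\sigma=y)\ge\kappa/2$. Choose $c_0$ small enough, and then $\ell>4/c_0$. By (2), properties (b) and (c) fail with probability $O((d+m)e^{-c'n})$, which is $O(1/n)$ since $n\ge C\log(2d)$.

For (d), condition on the labels and on the coordinates $V$ of all points, and assume (c). Fix a point $x$ and a sign $y$. If the leaf of $x$ in tree $(\Sigma,t)$ contains exactly two other observations, both of sign $y$, then $F_t^\Sigma(x)=y$. These events are independent over $t$, and each has probability at least
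$$\binom{\lceil\kappa n/(2\ell)\rceil-1}2N^{-2}(1-1/N)^n\ge c_1>0.$$
Thus (d) fails with conditional probability at most $2(n+1)(1-c_1)^T$, which is at most $1/n$ for some $T=O(\log n)$.

From now on, assume (a)–(d). The constructions of S6.2 and S6.3 are carried out separately for each slab $\Sigma$.

### S6.2 Computing inside a slab

The observations outside $\Sigma$ will control the signs of the leaves.

- A *register* is a feature equal to $\sigma_i$ at every observation outside $\Sigma$.
- A *selector* is a raw sign or a feature $G$ such that, for all signs $b,y$, more than $2n/\ell$ observations outside $\Sigma$ have $(G,\sigma)=(b,y)$.
- The *content* of a feature is its restriction to the points of $\Sigma$.

By (a), each $F_t^\Sigma$ is a register. By (b), (c) and $\ell>4/c_0$, the signs in $B$ and in the address are selectors. Two operations are available, each performed by a tree of depth two.

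**Switching.** Let $G$ be a selector and $P^\pm$ two registers. Cut on $G$, and then on $P^b$ in the branch $G=b$. The leaf $\{G=b,P^b=y\}$ contains more than $2n/\ell$ observations outside $\Sigma$, all of sign $y$, and at most $2n/\ell$ observations inside $\Sigma$. Its sign is therefore $y$. The new feature is the register $x\mapsto P^{G(x)}(x)$.

**Turning a register $P$ into a selector.** Cut into halves. Then cut on $P$ in the half containing $\Sigma$, and on $Z$ in the other half. In the first half, the same count shows that the new feature equals $P$. In the second half, the leaves are unions of leaves of $Z$ with a common sign, so the new feature equals $Z$. By (b), it is a selector, and it has the content of $P$.

Given registers $P$ and $P'$, we can thus select $P$ where the content of $P$ is $+1$, and $P'$ elsewhere. This computes the maximum of the two contents, and the minimum is obtained likewise. By (d), the maximum and the minimum of $F_1^\Sigma,\dots,F_T^\Sigma$ give registers $O^+$ and $O^-$ with constant contents $+1$ and $-1$. Switching between $O^+$ and $O^-$ loads a raw sign into a register, or negates a content.

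Each point of $\Sigma$ can therefore evaluate a fixed Boolean circuit on its signs $B$, its address and its earlier register values. This takes $O(1)$ trees per input and per gate.

### S6.3 Reading the sample

For a set $E$ of points of $\Sigma$, let $\mu(E)=+1$ if $E$ contains an observation and $S(E)\ge0$, and let $\mu(E)=-1$ otherwise.

Suppose that the content of a register $P$ is $+1$ exactly on $E$. Cut on $O^-$, and then on $P$ in the branch $O^-=-1$. The three leaves behave as follows.

- The observations in $\{O^-=+1\}$ are the positive ones outside $\Sigma$, so the sign is $+1$.
- The leaf $\{O^-=P=-1\}$ contains all negative observations outside $\Sigma$ and no positive one outside $\Sigma$, so the sign is $-1$.
- The observations in $\{O^-=-1,P=+1\}$ are those of $E$, so the sign is $\mu(E)$.

The new feature is a register that delivers $\mu(E)$ to every point of $E$.

An *atom* is the set of points of $\Sigma$ with a given address, possibly subject to one condition $\beta_j=+1$ with $j\le d$. By (a), an atom contains at most one point. We apply the previous construction to all unions of at most four atoms, whose number is polynomial in $(n,d)$. Using its own address, a point $x$ selects the answers $\mu(\{x\}\cup E')$ for all unions $E'$ of at most three atoms.

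These answers determine the sample in $\Sigma$. Let $e$ be an atom whose address differs from that of $x$, and let $E$ range over the unions of $\{x\}$ with at most two atoms. Then:

- $e$ contains a negative observation if and only if $\mu(E)=+1$ and $\mu(E\cup e)=-1$ for some $E$;
- $e$ contains a positive observation if and only if $\mu(E)=-1$ and $\mu(E\cup e)=+1$ for some $E$.

Indeed, only a negative observation can lower $\mu$, and only a positive one can raise it. Conversely, by (c), there is a set $E$ disjoint from $e$ that contains exactly one observation of each sign. There is also one with $nS(E)=-1$. These sets witness the two statements.

The point $x$ also finds its own status. It is a positive observation exactly when $\mu(\{x\})=+1$. If it is not, add to $\{x\}$ one other observation of each sign. The answer is $-1$ if $x$ is a negative observation, and $+1$ if $x$ is the test point.

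All these searches are circuits of polynomial size. Every point of $\Sigma$ now holds the same list, containing the address, the signs $B$ and the label of each observation in $\Sigma$. It also knows whether it is the test point.

### S6.4 The output

Take $C\ge\ell/\kappa$, so that every slab contains at least $n_0$ observations. Order the sample by listing first the observations in the slab of $X$, and then by address and by index. Let $\mathcal D'$ consist of the first $n_0$ pairs $(B(X_i),Y_i)$. This definition makes sense whether or not (a)–(d) hold. The order depends only on noise coordinates, so $\mathcal D'$ is an i.i.d. sample independent of $B(X)$.

Let $J=\lfloor\sqrt{\kappa n/(2\ell)}\rfloor$. In each slab, divide the observations into groups $0,\dots,J$, following the order of addresses. Group $v$ receives $v$ positive and $J-v$ negative observations, which is possible by (c). The remaining positive observations join group $J$, and the remaining negative ones join group $0$. The mean label in group $v$ is exactly $v/J$.

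By S6.2 and S6.3, registers can hold the binary digits of the following integer:

- at an observation, the index of its group;
- at the test point, $\lfloor J\mathcal A(\mathcal D',B(X))\rfloor$.

The last tree cuts into slabs and then, in each slab, on the corresponding registers. Under (a)–(d), its output satisfies
$$\big|\hat r(X)-\mathcal A(\mathcal D',B(X))\big|\le1/J.$$
The difference is at most $1$ otherwise, so its $L^2$ norm is $O(n^{-1/2})$. The triangle inequality gives the risk bound.

No cut depends on the sample or on its distribution. The first and last layers have trees of depth $O(\log n)$, all other trees have depth at most two, and the size is polynomial in $(n,d,s)$. ∎
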